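\documentclass[12pt,centertags,oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,width=16.2cm,top=3cm,bottom=3cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dist}{{\rm dist}}
\newcommand{\FS}{{\rm FS}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\Ebf}{\mathbf{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\df}{\mathfrak{d}}
\newcommand{\Prob}{\mathop{\mathrm{Prob}}\nolimits}
\newcommand{\Var}{\mathop{\mathrm{Var}}\nolimits}
\newcommand{\tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\vol}{\mathop{\mathrm{vol}}\nolimits}

\title[Large deviations for non-Hermitian random matrices]{Large deviation theorem and local laws for non-Hermitian random matrices}
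\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a large deviation estimate for the eigenvalues of $A+n^{-1/2}M$. Here $A$ is any deterministic matrix of polynomially bounded norm, and the entries of $M$ are independent and centered, with variances bounded below and fourth moments bounded above. An $L^1$ deviation of size $\delta$ of the logarithmic potential has probability at most $Ce^{-c\delta n/\log n}$, on the Riemann sphere and on each disc of radius at least $1/n$ in a polynomially large region. We also obtain a local law, with expected error $O(n^{-1}\log^3n)$, when only the rows are independent, provided that their covariances are bounded above and below and that their quadratic forms have variances of Gaussian order. In particular, the local circular law holds for independent rows of 4-wise independent signs.
\end{abstract}

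\maketitle

\noindent
{\bf MSC 2020:} 60B20, 60F10, 31A15.

\medskip

\noindent
{\bf Keywords:} non-Hermitian random matrices, circular law, local law, logarithmic potential, large deviations.

\section{Introduction} \label{s:intro}

Let $M=[t_{ij}]_{1\le i,j\le n}$ be a random complex matrix whose rows $t_1,\ldots,t_n$ are independent and have mean $0$. Let $A$ be a deterministic matrix of the same size. We study the eigenvalues $\lambda_1,\ldots,\lambda_n$ of
$$X:=A+n^{-1/2}M.$$
Write $x_1,\ldots,x_n$ for the rows of $X$ and put $P(z):=\det(X-z)$. The {\it empirical spectral distribution} of $X$ and its {\it logarithmic potential} are
$$\mu_X:=\frac1n\sum_{k=1}^n\delta_{\lambda_k}\qquad\text{and}\qquad u_X(z):=\frac1n\log|P(z)|.$$
When $A=0$ and the entries are i.i.d.\ with variance $1$, the measure $\mu_X$ tends to the {\it circular law} $\mu_0$, which is the uniform probability measure on the unit disc. This is due to Tao-Vu \cite{TaoVu}, after works of Girko \cite{Girko}, Bai \cite{Bai} and others, see the survey \cite{BC}. Tao and Vu also proved that the limit for $A+n^{-1/2}M$ does not depend on the law of the entries when $n^{-1}\tr AA^*$ is bounded.

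For Wigner and covariance matrices, Dinh \cite{Dinh} and Dinh-Vu \cite{DinhVu} obtained quantitative results under a mere bound on fourth moments: an $L^1$ deviation of size $\delta$ of the potential has probability $O(n^Ce^{-c\delta n})$. They estimate the second moment of the characteristic polynomial, which bounds the potential from above. As the limit measure lives on the real line, the maximum principle then gives a two-sided estimate. This last step fails for the circular law. For instance, the potential of $\delta_0$ is everywhere less than or equal to that of $\mu_0$. Our aim is to supply the missing lower bound.

We will compare $u_X$ with the deterministic function
$$u(z):=\frac1{2n}\log\Ebf\big(|P(z)|^2\big).$$
It depends only on $A$ and on the covariance matrices $\Ebf(t_i^*t_i)$. It is subharmonic and $u(z)-\log|z|\to0$ at infinity. So $\mu:=(2\pi)^{-1}\nabla^2u$ is a probability measure, where $\nabla^2$ is the Laplacian. Let $\omega_\FS$ be the Fubini-Study probability measure, whose density is $\pi^{-1}(1+|z|^2)^{-2}$. For a disc $\Delta=\D(z_0,r)$, define
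$$\dist(\mu_X,\mu):=\int_\C|u_X-u|\,\omega_\FS\qquad\text{and}\qquad \dist_\Delta(\mu_X,\mu):=\frac1{\pi r^2}\int_\Delta|u_X-u|.$$
The first quantity is the distance used in \cite{Dinh,DinhVu}. The second one gives local laws. Indeed, if $f$ is a $\mathcal C^2$ function supported in the unit disc, then
\begin{equation}\label{e:local}
\Big|\int f\Big(\frac{z-z_0}r\Big)d(\mu_X-\mu)(z)\Big|\le\frac12\|\nabla^2f\|_\infty\,\dist_\Delta(\mu_X,\mu).
\end{equation}

Let $\beta\ge1$ be a number which may depend on $n$. We consider two hypotheses.
\begin{itemize}
\item[(E)] The entries $t_{ij}$ are independent, with $\Ebf(|t_{ij}|^2)\ge1$ and $\Ebf(|t_{ij}|^4)\le\beta$.
\item[(R)] For every $i$, we have $I\le\Ebf(t_i^*t_i)\le\beta I$ and $\Var(t_iBt_i^*)\le2\beta\tr B^2$ for all Hermitian matrices $B$.
\end{itemize}
Expanding the variance shows that (E) implies (R). This computation only uses that any four entries of a row are independent. No density is assumed, and the rows may have different laws. Throughout the paper, $C$ and $c$ are positive universal constants which may change from line to line, and $K$ is any number such that
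$$K\ge2+\beta+\|A\|.$$
Our first result is the following.

\begin{theorem}\label{t:main}
Assume {\rm (E)}. Let $\df$ be either $\dist(\mu_X,\mu)$ or $\dist_\Delta(\mu_X,\mu)$, where $\Delta\subset\D(0,K)$ is a disc of radius at least $1/n$. Then for every $\delta>0$
$$\Prob(\df\ge\delta)\le(2\beta)^C\exp\Big(-\frac{c\,\delta n}{\beta\log(Kn)}\Big).$$
If moreover $\delta\le1$ and, in the second case, the radius of $\Delta$ is at least $\delta$, then
$$\Prob\big(\df\ge\delta\ \text{ and }\ \max_i|x_i|\le2K\big)\le(2\beta)^C\exp\Big(-\frac{c\,\delta n}{\beta\log(K/\delta)}\Big).$$
\end{theorem}

Our second result allows arbitrary dependence inside the rows, subject to (R). For $0<s<n$, put
$$\psi(s):=\max_i\,\sup_H\,\Prob\big(\dist(t_i,H)\le1/2\big),$$
where $H$ runs over the complex affine subspaces of $\C^n$ of codimension larger than $s$. Put $\psi(s):=0$ for $s\ge n$.

\begin{theorem}\label{t:rows}
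Assume {\rm (R)} and let $\df$ be as in Theorem \ref{t:main}. Then
$$\Ebf(\df)\le C\beta\,\frac{\log(Kn)\log^2(2n)}n\cdot$$
Moreover, let $s\ge1$. Outside an event of probability at most $CK^2n^3(\psi(s)+e^{-s})$, all the discs $\Delta\subset\D(0,K)$ of radius at least $1/n$ satisfy
$$\dist_\Delta(\mu_X,\mu)\le C(\beta+s)\frac{\log(Kn)\log(2n)}n\cdot$$
\end{theorem}

When all the covariance matrices are equal to $I$, the function $u$ is close to
$$u_A(z):=\frac12\max_{s\ge0}\Big[\frac1n\log\det\big((A-z)(A-z)^*+s\big)-s\Big].$$
By a formula of Zhong \cite{Zhong}, this is the potential of the Brown measure $\mu_A$ of the sum of $A$ and a free circular element. We use this fact only to name the limit. For $A=0$, one finds $(|z|^2-1)/2$ in the unit disc and $\log|z|$ outside, which is the potential of the circular law.

\begin{corollary}\label{c:circular}
Assume that $\Ebf(t_i^*t_i)=I$ for all $i$. Then Theorems \ref{t:main} and \ref{t:rows} remain true with $u_A,\mu_A$ in place of $u,\mu$. If moreover {\rm (E)} holds and $A=0$, then for every $\delta>0$
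$$\Prob\Big(\sup_{\Omega\ {\rm convex}}|\mu_X(\Omega)-\mu_0(\Omega)|>C\sqrt\delta\Big)\le(2\beta n)^C\exp\Big(-\frac{c\,\delta n}{\beta\log(3\beta n)}\Big).$$
\end{corollary}

Suppose that $\beta$ is fixed and that $K$ is at most a power of $n$. Theorem \ref{t:main} then gives the rate $n^{-1}\log n$. By (\ref{e:local}), the local circular law holds on discs of radius $r\gg(n^{-1}\log n)^{1/2}$. The corollary gives the discrepancy $O(n^{-1/2}\log n)$ almost surely. Nothing is required of $A$ beyond its norm, so edges, singular points of the density and outliers need no separate treatment.

In this generality the rate $n^{-1}\log n$ is optimal, and the speed of large deviations cannot exceed $n$, see Example \ref{ex:sharp}. The second inequality of Theorem \ref{t:main} reaches the speed $n$ when $\|A\|$ and the entries are bounded. Under (E) alone we only reach $n/\log n$, and we do not know whether this loss is necessary for $A=0$. We do not claim that the logarithmic powers in Theorem \ref{t:rows} are optimal.

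Local circular laws for independent entries were proved by Bourgade-Yau-Yin \cite{BYY} and Yin \cite{Yin}, and for variance profiles by Alt-Erd\H os-Kr\"uger \cite{AEK}. These works require moments of all orders, and give an error $n^{-1+\epsilon}$ outside events of probability smaller than any negative power of $n$. G\"otze-Naumov-Tikhomirov \cite{GNT} obtained a polylogarithmic loss under $4+\epsilon$ moments, away from the unit circle. For discrepancies, see G\"otze-Jalowy \cite{GJ}. For $A\ne0$, the local laws that we know rely on regularity assumptions on the deformation near the point considered, see Campbell-Cipolloni-Erd\H os-Ji \cite{CCEJ} and the references there. For Gaussian entries and $A=0$, there is a large deviation principle at speed $n^2$, see Ben Arous-Zeitouni \cite{BZ}.

For dependent entries, see Adamczak \cite{Adamczak} for global circular laws and Alt-Kr\"uger \cite{AK} for a local law under decay of correlations. Local laws under concentration of quadratic forms were recently proved for covariance matrices by Fan-Ma-Paquette-Wang \cite{FMPW} and Ma-Misiakiewicz \cite{MM}. To our knowledge, Theorem \ref{t:rows} is the first such local law for non-Hermitian eigenvalues, and its first assertion only needs a variance bound.

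Hypothesis (R) holds for isotropic log-concave rows with $\beta=4$, by a theorem of Letwin \cite{Letwin}. It holds with $\beta=1$ for rows of 4-wise independent unbiased signs. Such rows can be drawn uniformly from a set of $O(n^2)$ vectors, for instance a dual BCH code. The matrix $M$ then uses $O(n\log n)$ random bits and has two equal rows with probability bounded below. It nevertheless satisfies the local circular law at all scales $r\gg(n^{-1}\log^3n)^{1/2}$.

To prove the theorems, we reveal the rows one at a time and follow the conditional expectation of the mean of $|P|^2$ on a small circle. There are two main points. First, when $m$ rows remain, one can choose the next row so that it changes this quantity by a factor of variance $O(\beta/m)$, see Proposition \ref{p:flat}. Second, this factor can be very small only if the row is close to an affine subspace of large codimension, see Corollary \ref{c:defect}. The second point is deterministic and resembles the defect relations of value distribution theory. It uses that $P$ is monic up to sign, and it replaces the usual bounds on the least singular value. These two points are combined in Section \ref{s:proof}.

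The use of $\Ebf(|P|^2)$ and of the distance $\dist$ comes from \cite{Dinh,DinhVu}. Han-Song \cite{HanSong} recently used this second moment, together with row replacements, to obtain limit laws for inhomogeneous matrices with independent entries. Revealing rows successively is classical, and is used in another way by Sah-Sahasrabudhe-Sawhney \cite{SSS}. Proposition \ref{p:flat} is in the spirit of the polynomial bounds of Frieze-Jerrum \cite{FJ} and Barvinok \cite{Barvinok} for dense permanents and mixed discriminants.

\section{Polynomials and matrix pencils}\label{s:pencil}

This section is deterministic. Fix $K\ge3$, a point $z_0$ with $|z_0|\le K$ and a radius $r$ with $1/n\le r\le1$. Let $\Sb$ be the circle of center $z_0$ and radius $r$. Let $\nu$ be a probability measure on $\Sb$ whose density, with respect to the normalized arc length, is a trigonometric polynomial of degree at most $n$. Define
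$$\varphi(l):=l\log\frac{Kn}{rl}\quad\text{for }0<l\le n,\qquad\varphi(0):=0.$$
This function is increasing, and $\varphi(l)\ge\max(l,\log(Kn))$ for $1\le l\le n$.

Consider a partition $\{1,\ldots,n\}=S\cup T$ with $m:=|T|\ge1$, and row vectors $x_i\in\C^n$ for $i\in S$. We measure the size of the long ones by
\begin{equation}\label{e:Theta}
\Theta:=\sum_{i\in S,\ |x_i|>2K}\log\frac{|x_i|}K\cdot
\end{equation}
Let $e_1,\ldots,e_n$ be the standard row vectors. Let $V_S(z)$ be the space of column vectors annihilated by $x_i-ze_i$ for all $i\in S$, and let $\Pi_S(z)$ be the orthogonal projection onto it. We have $\dim V_S(z)\ge m$. For a row vector $y$, the norm $|y\Pi_S(z)|$ is the distance from $y$ to the span of the $x_i-ze_i$. For $j\in T$ and $x\in\C^n$, put
\begin{equation}\label{e:delta}
\delta_j(x)^2:=\int|(x-ze_j)\Pi_S(z)|^2d\nu(z)\qquad\text{and}\qquad\overline\Pi:=\int\Pi_S(z)\,d\nu(z).
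\end{equation}
The next proposition says that if some of the functions $\delta_j$ take small values, then the spaces $V_S(z)$ cannot all be close to one space of small dimension.

\begin{proposition}\label{p:defect}
Let $1\le k\le d\le n$ be integers and let $\epsilon>0$. Assume that there are a set $J\subset T$ with $|J|=k$ and vectors $x'_j$, $j\in J$, such that $|x_j'|\le2K$ and $\delta_j(x'_j)\le\epsilon$. Assume also that at most $d$ eigenvalues of $\overline\Pi$ are larger than $\epsilon^2$. Then
$$\log(1/\epsilon)\le C\varphi(d/k)+\Theta/k.$$
\end{proposition}

We need a lower bound for monic polynomials.

\begin{lemma}\label{l:monic}
Let $p$ be a monic polynomial of degree $d$. Then for $k\ge1$ and $0<\theta\le1$
$$\int|p|^{2/k}d\nu\ge\frac\theta2\,e^{-2n\theta}(r\theta)^{2d/k}.$$
\end{lemma}

\proof
Write $z=z_0+r\zeta$. By the Fej\'er-Riesz theorem, the density of $\nu$ is $|g(\zeta)|^2$, where $g$ is a polynomial of degree at most $n$ with no zero in the open unit disc. So $g$ is a constant times a product of at most $n$ factors $1-b\zeta$ with $|b|\le1$. Choose $\zeta_1$ with $|\zeta_1|=1$ and $|g(\zeta_1)|\ge1$, and put $\zeta_0:=(1-\theta)\zeta_1$. For $|b|\le1$ and $b\ne1$, we have
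$${\rm Re}\,\frac{1-(1-\theta)b}{1-b}=1-\theta+\theta\,{\rm Re}\,\frac1{1-b}\ge1-\frac\theta2\ge e^{-\theta}.$$
Hence $|g(\zeta_0)|\ge e^{-n\theta}$.

On the unit circle, $|\zeta-b|=|1-\overline b\zeta|$, and $|\zeta-b|\ge|1-\zeta/b|$ when $|b|>1$. So on this circle $|p(z_0+r\zeta)|\ge|\widetilde p(\zeta)|$ for a polynomial of the form $\widetilde p(\zeta)=r^d\prod_{i=1}^d(1-b_i\zeta)$ with $|b_i|\le1$. Clearly $|\widetilde p(\zeta_0)|\ge(r\theta)^d$. The function $|g|^2|\widetilde p|^{2/k}$ is subharmonic, and the Poisson kernel at $\zeta_0$ is at most $2/\theta$. This gives the result.
\endproof

\noindent
{\bf End of the proof of Proposition \ref{p:defect}.}
Let $X'$ be the square matrix with rows $x_i$ for $i\in S$, $x_j'$ for $j\in J$, and $0$ for the other indices. Let $G$ be the diagonal matrix whose $i$-th entry is $2K/|x_i|$ if $i\in S$ and $|x_i|>2K$, and $1$ otherwise. Put $R(z):=G(X'-z)$. For $z\in\Sb$, the rows of $R(z)$ have norm at most $4K$. So its Hilbert-Schmidt norm is at most $4K\sqrt n$.

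Let $F$ be the space spanned by eigenvectors of $\overline\Pi$ for its $d$ largest eigenvalues, and let $\Pi_F$ be the orthogonal projection onto $F$. Define $\eta(z)\ge0$ by
$$\eta(z)^2:=\sum_{j\in J}|(x'_j-ze_j)\Pi_S(z)|^2+\tr\big[(I-\Pi_F)\Pi_S(z)\big].$$
The hypotheses give $\int\eta^2d\nu\le2n\epsilon^2$.

\medskip\noindent
{\bf Claim.} For $z\in\Sb$, the restriction $R(z)|_F$ has $k$ singular values less than or equal to $10K\sqrt n\,\eta(z)$.

\medskip
This is clear if $\eta(z)>1/2$. Assume $\eta(z)\le1/2$. The vectors of $V_S(z)$ whose coordinates in $T\setminus J$ vanish form a space of dimension at least $k$. A unit vector $v$ of this space satisfies $|R(z)v|\le\eta(z)$ and $|v-\Pi_Fv|\le\eta(z)$. Therefore $|\Pi_Fv|\ge1/2$ and $|R(z)\Pi_Fv|\le5K\sqrt n\,\eta(z)$. The claim follows from the min-max principle.

Denote by $\vol$ the product of the singular values of a linear map defined on $F$. We bound the $d-k$ other singular values with the arithmetic-geometric mean inequality. Since $s\mapsto(ea/s)^s$ increases on $(0,a]$, we get
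$$\vol(R(z)|_F)\le\big(10K\sqrt n\,\eta(z)\big)^k\big(16eK^2n/d\big)^{d/2}.$$
Now compose $R(z)|_F$ with the orthogonal projection onto $GF$. In orthonormal bases, the determinant of the composition is a polynomial of degree $d$ in $z$. Its leading coefficient has modulus $\vol(G|_F)\ge\det G\ge e^{-\Theta}$. So there is a monic polynomial $p$ of degree $d$ such that
$$\vol(R(z)|_F)\ge e^{-\Theta}|p(z)|.$$
Put $l:=d/k$, so that $1\le l\le d\le n$. Raise the last two inequalities to the power $2/k$, integrate with respect to $\nu$, and apply Lemma \ref{l:monic} with $\theta=l/n$. We obtain
$$\frac l{2n}\,e^{-2l}\Big(\frac{rl}n\Big)^{2l}\le200K^2n^2\epsilon^2e^{2\Theta/k}\Big(\frac{16eK^2n}l\Big)^l.$$
Taking logarithms gives the proposition.
\hfill$\square$

\begin{corollary}\label{c:defect}
There is a set $T'\subset T$ with $|T'|\ge m/2$ and with the following property. For $j\in T'$ and every integer $1\le l\le n$, the set
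$$\Big\{x\in\C^n:\ |x|\le2K,\ \ \log\big(1/\delta_j(x)\big)>C\big(\varphi(l)+\Theta/m\big)\Big\}$$
is either empty or within distance $1/(2\sqrt n)$ of an affine subspace of codimension larger than $lm/2$. It is empty for $l=n$.
\end{corollary}

\proof
Put $\epsilon_j:=\min_{|x|\le2K}\delta_j(x)$ and $k:=\lceil m/2\rceil$. List the elements of $T$ by increasing values of $\epsilon_j$. Let $J$ consist of the first $k$ elements and $T'$ of the last $m-k+1$. Fix $j\in T'$ and $l$, and put $d:=\min(lk,n)$. Define $\epsilon$ by
$$\log(1/\epsilon)=C\varphi(l)+2\Theta/m+1,$$
with the constant of Proposition \ref{p:defect}. Since $\varphi(l)\ge\log(Kn)$, it suffices to consider the set of $x$ with $|x|\le2K$ and $\delta_j(x)\le\epsilon/(2\sqrt n)$.

Suppose that this set is not empty. Then $\epsilon_i\le\epsilon_j\le\epsilon$ for all $i\in J$. The conclusion of Proposition \ref{p:defect} is false for our $\epsilon$. So $\overline\Pi$ has at least $d+1$ eigenvalues larger than $\epsilon^2$. In particular, $d=lk<n$ and $l<n$. If $b$ is a point where the nonnegative quadratic function $\delta_j^2$ attains its minimum on $\C^n$, then
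$$\delta_j(x)^2\ge(x-b)\overline\Pi(x-b)^*\ge\epsilon^2\dist(x,H)^2$$
for some affine subspace $H$ of codimension $d+1>lm/2$ containing $b$. The corollary follows.
\endproof

\section{Second moment of random determinants}\label{s:moment}

From now on, we assume (R). Fix a partition $S\cup T$ and the values of the rows $x_i$, $i\in S$. We say that these rows are {\it revealed}. Let $D_S(z)$ be the expectation of $|P(z)|^2$ with respect to the other rows. In particular, $D_\varnothing=e^{2nu}$.

For $j\in T$, write $P(z)=(x_j-ze_j)q_j(z)$, where $q_j(z)$ is the column vector of cofactors of the $j$-th row. Let $B_{S,j}(z)$ be the expectation of $q_j(z)q_j(z)^*$ with respect to the unrevealed rows. Then
\begin{equation}\label{e:step}
D_{S\cup\{j\}}(z)=(x_j-ze_j)B_{S,j}(z)(x_j-ze_j)^*.
\end{equation}
The main estimates of this section are the following.

\begin{proposition}\label{p:flat}
{\rm (i)} For every $z\in\C$, we have $\sum_{j\in T}\|B_{S,j}(z)\|\le nD_S(z)$.

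{\rm (ii)} For $|z|\le K+1$ and $j\in T$, we have $B_{S,j}(z)\ge N^{-1}D_S(z)\Pi_S(z)$, where $N:=81n^2K^4$.
\end{proposition}

\proof
We omit $z$ from the notation and put $y_i:=x_i-ze_i$. By multilinearity and independence, $D_S$ and $B_{S,j}$ depend on the laws of the unrevealed rows only through the matrices $\Ebf(y_i^*y_i)$. These matrices are at least $n^{-1}I$. So we may assume for $i\in T$ that
$$y_i=n^{-1/2}g_i+h_i,$$
where $g_i$ is a standard complex Gaussian vector and all the $g_i$ and $h_i$ are independent.

(i) For $J\subset T$, consider the matrix with rows $y_i$ for $i\in S$, $n^{-1/2}g_i$ for $i\in J$, and $h_i$ for $i\in T\setminus J$. Let $D^J$ and $B_j^J$ be the analogues of $D_S$ and $B_{S,j}$ for this matrix. We expand by multilinearity. The cross terms have zero mean because the $g_i$ are centered. Thus
\begin{equation}\label{e:expand}
D_S=\sum_{J\subset T}D^J\qquad\text{and}\qquad B_{S,j}=\sum_{J\subset T,\ J\ni j}B_j^J.
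\end{equation}
For $j\in J$, integration in $g_j$ gives $\tr B_j^J=nD^J$.

Condition on the $h_i$. If the $n-|J|$ rows with index outside $J$ are linearly dependent, the cofactor vector of the $j$-th row is zero. Otherwise, it belongs to the space $V$ annihilated by these rows, which has dimension $|J|$. The Gaussian rows are invariant in law under the unitary group of $V$. So the conditional second moment matrix of the cofactor vector is a multiple of the projection onto $V$. Its norm is therefore equal to its trace divided by $|J|$. Integrating in the $h_i$, we get $\|B_j^J\|\le nD^J/|J|$. Summing over $j$ and $J$ gives (i).

(ii) We may assume $D_S>0$. Then $V_S$ has dimension $m$ and contains the range of $B_{S,j}$. Let $v_1,\ldots,v_m$ be an orthonormal basis of $V_S$ made of eigenvectors of $B_{S,j}$, with eigenvalues $b_1\ge\cdots\ge b_m$. For $i\in T$, we have $\Ebf(|y_i|^2)\le\beta+(2K+1)^2\le9K^2$. Hence $D_S\le9K^2b_1$ by (\ref{e:step}). It remains to show that $b_1\le9n^2K^2b_m$ when $m\ge2$.

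Up to a factor depending only on the revealed rows and on the basis, $P$ is the determinant of the matrix $[y_iv_\alpha]_{i\in T,\,1\le\alpha\le m}$. Moreover, $b_\alpha$ is the value of $\Ebf(|P|^2)$ when $y_j$ is replaced by $v_\alpha^*$. Expanding along a column, we get
$$b_m=\Ebf\Big|\sum_{i\in T\setminus\{j\}}\gamma_i\,y_iv_1\Big|^2\qquad\text{and}\qquad b_1=\Ebf\Big|\sum_{i\in T\setminus\{j\}}\gamma_i\,y_iv_m\Big|^2.$$
Here $\gamma_i$ is the above factor times the signed minor obtained by deleting the rows $i,j$ and the columns $1,m$.

The variables $g_iv_1$ are independent standard Gaussians. They are independent of all the $\gamma_i$ and $h_i$. Hence $b_m\ge n^{-1}\sum_i\Ebf(|\gamma_i|^2)$. On the other hand, $\gamma_i$ is independent of $y_i$. So the Cauchy-Schwarz inequality gives $b_1\le9nK^2\sum_i\Ebf(|\gamma_i|^2)$. This proves (ii).
\endproof

\begin{corollary}\label{c:potential}
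The function $u$ is $1$-Lipschitz on $\C$. If $\Ebf(t_i^*t_i)=I$ for all $i$, then $0\le u-u_A\le Cn^{-1}\log(2n)$.
\end{corollary}

\proof
The term $J=\{1,\ldots,n\}$ in (\ref{e:expand}) shows that $D_\varnothing>0$. Since $P'=-\sum_je_jq_j$, Proposition \ref{p:flat}(i) gives
$$|\nabla D_\varnothing|\le2\Ebf|PP'|\le2D_\varnothing^{1/2}\sum_j\|B_{\varnothing,j}\|^{1/2}\le2nD_\varnothing.$$
So $|\nabla u|\le1$.

When the covariances are equal to $I$, we can take for the $h_i$ the rows of $A-z$. Put $W:=(A-z)(A-z)^*$. Then $D^J$ is $|J|!\,n^{-|J|}$ times the principal minor of $W$ indexed by the complement of $J$. Writing $\det(W+s)=\sum_kw_ks^k$, we deduce
\begin{equation}\label{e:formula}
e^{2nu(z)}=\sum_{k=0}^nk!\,n^{-k}w_k=n\int_0^\infty e^{-ns}\det(W+s)\,ds.
\end{equation}
As $\det(W+s)$ increases with $s$, the last expression is at least $e^{-ns}\det(W+s)$ for every $s\ge0$. Hence $u\ge u_A$. Taking $s=k/n$ in the definition of $u_A$ gives $w_k(k/n)^ke^{-k}\le e^{2nu_A(z)}$. Stirling's formula then shows that $e^{2nu}\le Cn^{3/2}e^{2nu_A}$.
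\endproof

We now turn to quadratic functions of a single row. In the next two lemmas, $t$ is one of the rows $t_i$. The first lemma is of a known type, see Rudelson-Vershynin \cite{RV}. We give a proof in order to cover complex entries and to keep track of $\beta$.

\begin{lemma}\label{l:smallball}
Assume {\rm (E)}. Let $0\le B\le I$ be a Hermitian matrix, let $h\in\C^n$, and put $\tau:=\Ebf(tBt^*)$. Then
$$\Prob\big((t+h)B(t+h)^*\le c\tau\big)\le Ce^{-c\tau/\beta}.$$
In particular, $\psi(s)\le Ce^{-cs/\beta}$.
\end{lemma}

\proof
Let $t(l)$ be the $l$-th coordinate of $t$ and $\sigma_l^2\in[1,\sqrt\beta]$ its variance. The real quadratic form $\zeta\mapsto\Ebf[({\rm Re}\,t(l)\zeta)^2]$ on $\C$ has an eigenvalue at least $\sigma_l^2/2$. So it is at least $\sigma_l^2|\zeta|^2/8$ on some sector $\Sigma_l$ of the unit disc with opening $2\pi/3$.

For a centered real variable $Y$ and an independent copy $Y'$, we have
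$$|\Ebf e^{i\theta Y}|^2=\Ebf\cos\theta(Y-Y')\le1-\theta^2\Ebf(Y^2)+\tfrac23\theta^4\Ebf(Y^4).$$
Take $\theta^2:=1/(16\beta)$ and let $\chi_l(\zeta)$ be the distance from $\zeta$ to $\C\setminus\Sigma_l$. Since $\chi_l(\zeta)\le|\zeta|$, we obtain for all $\zeta\in\C$
$$\big|\Ebf e^{i\theta\,{\rm Re}\,t(l)\zeta}\big|\le\exp\big(-\theta^2\sigma_l^2\chi_l(\zeta)^2/24\big).$$
Let $g$ be a standard complex Gaussian column vector independent of $t$. Put $\xi:=B^{1/2}g$ and $\Phi:=\big(\sum_l\sigma_l^2\chi_l(\xi_l)^2\big)^{1/2}$. Then
$$\Ebf\,e^{-\theta^2(t+h)B(t+h)^*/4}=\Ebf\,e^{i\theta\,{\rm Re}\,(t+h)\xi}\le\Ebf\,e^{-\theta^2\Phi^2/24}.$$

The variable $\xi_l$ has variance $B_{ll}\le1$, and $\chi_l(s\zeta)\ge s\chi_l(\zeta)$ for $0\le s\le1$. Hence $\Ebf(\Phi^2)\ge c\sum_l\sigma_l^2B_{ll}=c\tau$. Moreover, $\Phi$ is a $\beta^{1/4}$-Lipschitz function of $g$. We may assume $\tau\ge C\beta$. Gaussian concentration then shows that $\Phi\ge c\sqrt\tau$ outside an event of probability at most $Ce^{-c\tau/\beta}$. So the last expectation is at most $Ce^{-c\tau/\beta}$, and Markov's inequality gives the first assertion.

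For the second assertion, take for $B$ an orthogonal projection of rank larger than $s$. Then $\tau>s$. We have $c\tau\ge1/4$ unless $s\le C$, and in that case the assertion is trivial.
\endproof

\begin{lemma}\label{l:ratio}
Let $\rho=b+(t+h)B(t+h)^*$, where $b\ge0$, $B\ge0$ and $h\in\C^n$ are deterministic. Assume that $\Ebf(\rho)=1$. Then $\Var(\rho)\le8\beta\|B\|$. In particular, $\psi(s)\le C\beta/s$. Moreover, there is a universal constant $0<c_0\le1/6$ such that under {\rm (E)}
$$\Prob(\rho<c_0)\le C\beta^2\|B\|^2.$$
\end{lemma}

\proof
Put $\tau:=\Ebf(tBt^*)\ge\tr B$. We have $b+\tau+hBh^*=1$. By (R),
$$\Var(\rho)\le2\Var(tBt^*)+8\Ebf(|tBh^*|^2)\le4\beta\|B\|\tr B+8\beta\|B\|\,hBh^*\le8\beta\|B\|.$$
If $H$ has codimension $d$, then $\dist(t,H)^2$ has mean at least $d$. After division by its mean, it is a function $\rho$ as above with $\|B\|\le1/d$. So the bound on $\psi$ follows from Chebyshev's inequality.

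For the last assertion, one of the numbers $b,\tau,hBh^*$ is at least $1/3$. If it is $b$, then $\rho\ge1/3$. If it is $\tau$, Lemma \ref{l:smallball} applied to $B/\|B\|$ gives the bound $Ce^{-c/(\beta\|B\|)}$, which is enough. In the remaining case, $\rho<1/6$ implies $|tBh^*|\ge1/12$. Hypothesis (R) for a matrix of rank one gives $\Ebf(|tBh^*|^4)\le3\beta^2|Bh^*|^4\le3\beta^2\|B\|^2$, and we conclude by Markov's inequality.
\endproof

\section{Spectral distribution of non-Hermitian random matrices}\label{s:proof}

We now prove the results of the Introduction. Let $S_0$ be the random set of indices $i$ such that $|x_i|>2K$, and put $\Theta:=\sum_{i\in S_0}\log(|x_i|/K)$. This agrees with (\ref{e:Theta}) whenever $S\supset S_0$. We have $\Ebf(|t_i|^2)\le\beta n\le K^2n/3$ and $\Var(|t_i|^2)\le2\beta n$. By Chebyshev's inequality,
\begin{equation}\label{e:long}
\Prob(|x_i|>sK)\le\frac1{6n(s-1)^4}\quad\text{for }s\ge2,\qquad\text{and hence}\qquad\Ebf(e^\Theta)\le\Big(1+\frac Cn\Big)^n\le C.
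\end{equation}
Both theorems will be deduced from the following estimate.

\begin{proposition}\label{p:key}
Assume {\rm (R)}. Let $z_0,r,\varphi$ be as in Section \ref{s:pencil} and put $\Delta:=\D(z_0,r)$. There are $\sigma$-algebras $\Fc_n\subset\cdots\subset\Fc_0$, random integers $0\le\ell_m\le n$ with $\ell_m$ measurable for $\Fc_{m-1}$, and a random variable $Z\ge0$ with $\Ebf(e^Z)\le2$, such that
$$n\,\dist_\Delta(\mu_X,\mu)\le C\Big[nr+\beta\log(2n)+Z+\Theta\log(Kn)+\sum_{m=1}^n\varphi(\ell_m)\Big].$$
For $1\le m\le n$ and all integers $l\ge1$, we have
$$\Prob(\ell_m>0\,|\,\Fc_m)\le C\beta/m\qquad\text{and}\qquad\Prob(\ell_m>l\,|\,\Fc_m)\le2\psi(lm/2).$$
Under {\rm (E)}, we also have $\Prob(\ell_m>0\,|\,\Fc_m)\le C\beta^2/m^2$.
\end{proposition}

Let $Q_S$ be the mean of $D_S$ on the circle $\Sb$. It is positive because $P$ is never identically zero. We write $Q$ for its value when all rows are revealed, that is, for the mean of $|P|^2$ on $\Sb$. The probability measure $\nu_S$ with density $D_S/Q_S$ satisfies the assumption of Section \ref{s:pencil}.

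\begin{lemma}\label{l:subharmonic}
There is a random variable $Z_1\ge0$ with $\Ebf(e^{Z_1})\le2$ such that
$$n\,\dist_\Delta(\mu_X,\mu)\le C(nr+Z_1)+2\log(Q_\varnothing/Q).$$
\end{lemma}

\proof
Let $Z_1$ be the mean of $n(u_X-u)^+$ on $\D(z_0,3r)$. We have $\Ebf(e^{2n(u_X-u)})=1$ at each point. So Jensen's inequality gives $\Ebf(e^{2Z_1})\le2$.

Consider the subharmonic function $f:=\log|P|-nu(z_0)$. By Corollary \ref{c:potential}, it differs from $n(u_X-u)$ by at most $3nr$ on $\D(z_0,3r)$, and $Q_\varnothing\ge e^{2nu(z_0)-2nr}$. Choose $w\in\Sb$ with $|P(w)|^2\ge Q$. Then $-f(w)\le nr+\frac12\log(Q_\varnothing/Q)$.

We have $|f|=2f^+-f$ and $\D(w,2r)\subset\D(z_0,3r)$. By the submean inequality, the mean of $|f|$ on $\D(w,2r)$ is at most $C(nr+Z_1)-f(w)$. This disc contains $\Delta$ and has four times its area. The lemma follows.
\endproof

We reveal the long rows first. In what follows, $D_S$ and $Q_S$ are always computed with the original laws of the unrevealed rows.

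\begin{lemma}\label{l:first}
We have $\log(Q_\varnothing/Q_{S_0})\le C\Theta\log(Kn)$.
\end{lemma}

\proof
We may assume that $k:=|S_0|\ge1$. Apply (\ref{e:step}) and Proposition \ref{p:flat}(ii) to the rows of $S_0$, one after the other. The product of the successive distances is the volume of the family $(x_i-ze_i)_{i\in S_0}$. This volume is at least $|p(z)|$, where $p$ is the characteristic polynomial of the principal submatrix of $X$ indexed by $S_0$. Thus $D_{S_0}\ge N^{-k}|p|^2D_\varnothing$ on $\Sb$. Lemma \ref{l:monic} with $\theta=1/n$ gives
$$Q_{S_0}/Q_\varnothing\ge N^{-k}\int|p|^2d\nu_\varnothing\ge cN^{-k}n^{-1}(r/n)^{2k}.$$
It remains to use $r\ge1/n$ and $k\log2\le\Theta$.
\endproof

\begin{lemma}\label{l:choice}
Fix revealed rows $x_i$, $i\in S$, with $m=|T|\ge1$, and let $\Theta$ be given by {\rm (\ref{e:Theta})}. One can choose $j\in T$, as a function of these rows, such that $\rho:=Q_{S\cup\{j\}}/Q_S$ has the following properties under the law of $x_j$.

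{\rm (i)} We have $\Ebf(\rho)=1$ and $\Var(\rho)\le16\beta/m$. Under {\rm (E)}, $\Prob(\rho<c_0)\le C\beta^2/m^2$.

{\rm (ii)} For a universal constant $C_0$ and all integers $1\le l\le n$,
$$\Prob\Big(|x_j|\le2K\ \text{ and }\ \log(1/\rho)>C_0\big(\varphi(l)+\Theta/m\big)\Big)\le\psi(lm/2),$$
and this event is empty for $l=n$.
\end{lemma}

\proof
By (\ref{e:step}), for each $j\in T$ the ratio $Q_{S\cup\{j\}}/Q_S$ is a nonnegative quadratic function of $t_j\in\C^n$ with mean $1$. Completing the square puts it in the form of Lemma \ref{l:ratio}. The corresponding matrix $B_j$ is the mean of $B_{S,j}/(nQ_S)$ on $\Sb$. Proposition \ref{p:flat}(i) gives $\sum_{j\in T}\|B_j\|\le1$.

Let $T'$ be given by Corollary \ref{c:defect} for $\nu=\nu_S$. Since $|T'|\ge m/2$, there is $j\in T'$ with $\|B_j\|\le2/m$. Then (i) follows from Lemma \ref{l:ratio}. By (\ref{e:delta}) and Proposition \ref{p:flat}(ii), we have $\rho\ge N^{-1}\delta_j(x_j)^2$. As $\log N\le C\varphi(l)$, assertion (ii) follows from Corollary \ref{c:defect} and the definition of $\psi$.
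\endproof

\noindent
{\bf End of the proof of Proposition \ref{p:key}.}
Put $m_0:=n-|S_0|$. For $m\ge m_0$, let $\Fc_m$ contain the information given by $S_0$ and the rows $x_i$, $i\in S_0$. We then reveal the other rows one at a time, choosing each index by Lemma \ref{l:choice} and breaking ties by the smallest index. Let $\Fc_m$ contain the information available when $m\le m_0$ rows remain, and let $\rho_m$ be the ratio produced by the next row. For $m>m_0$, put $\rho_m:=1$. Then
$$\log(Q_{S_0}/Q)=\sum_{m=1}^n\log(1/\rho_m).$$

Given $\Fc_m$, the unrevealed rows are independent, and each has its original law conditioned on $\{|x_i|\le2K\}$. By (\ref{e:long}), this conditioned law has density at most $1+1/n$ with respect to the original one. So the upper bounds of Lemma \ref{l:choice} hold conditionally on $\Fc_m$, up to this factor.

Put $\ell_m:=0$ if $\rho_m\ge c_0$. Otherwise, let $\ell_m$ be the least integer $l\ge1$ such that
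$$\log(1/\rho_m)\le C_0\big(\varphi(l)+\Theta/m\big).$$
By Lemma \ref{l:choice}(ii), we have $\ell_m\le n$. The three conditional bounds in the proposition follow from that lemma and Chebyshev's inequality. Furthermore,
$$\log(Q_{S_0}/Q)\le Y+C_0\sum_m\varphi(\ell_m)+C\Theta\log(2n),\qquad\text{where}\quad Y:=\sum_m\log\frac1{\max(\rho_m,c_0)}\cdot$$

For all $\rho\ge0$, we have $1/\max(\rho,c_0)\le1-(\rho-1)+C(\rho-1)^2$. By Lemma \ref{l:choice}(i),
$$\Ebf\Big(\frac1{\max(\rho_m,c_0)}\,\Big|\,\Fc_m\Big)\le\Big(1+\frac1n\Big)\Big(1+\frac{C\beta}m\Big).$$
Hence $\Ebf(e^Y)\le(2n)^{C\beta}$. With the same constant, $Z_2:=(Y-C\beta\log(2n))^+$ satisfies $\Ebf(e^{Z_2})\le2$. We conclude by Lemmas \ref{l:subharmonic} and \ref{l:first}, with $Z:=(Z_1+Z_2)/2$.
\hfill$\square$

\medskip

Let us explain how to pass from small discs to the quantity $\df$. Put $\df_r(z):=\dist_{\D(z,r)}(\mu_X,\mu)$. If a disc $\Delta$ has radius at least $r$ and $w\in\Delta$, then $\Delta$ contains at least a quarter of $\D(w,r)$. Also, the density of $\omega_\FS$ varies by a bounded factor on any disc of radius $1$. So Fubini's theorem gives
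\begin{equation}\label{e:average}
\dist_\Delta(\mu_X,\mu)\le\frac4{{\rm area}(\Delta)}\int_\Delta\df_r\qquad\text{and}\qquad\dist(\mu_X,\mu)\le C\int_\C\df_r\,\omega_\FS.
\end{equation}
For the second integral, we apply Proposition \ref{p:key} at the point $z$ with $K+|z|$ in place of $K$. This does not increase $\Theta$. It multiplies $\log(K/r)$ and $\log(Kn)$ by at most $\kappa(z):=1+\log(1+|z|)$, and $\kappa$ is integrable for $\omega_\FS$. For the first integral, with $\Delta\subset\D(0,K)$, we put $\kappa:=1$.

\medskip\noindent
{\bf End of the proof of Theorem \ref{t:main}.}
Fix $1/n\le r\le1$. Put $L:=\log(K/r)\ge1$ and $a_m:=1+\log^+(m/\beta)$. Using $\log s\le s$ and $\beta\le K$, we get
$$\varphi(l)=l\log\frac{m^2K}{r^2}+l\log\frac{nr}{m^2l}\le4La_ml+\frac{nr}{m^2}\qquad\text{and}\qquad\beta\log(2n)\le nr+2\beta L.$$
So Proposition \ref{p:key} gives, for $|z_0|\le K$,
\begin{equation}\label{e:master}
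n\,\df_r(z_0)\le C\Big[nr+\Theta\log(Kn)+\beta L+Z+L\sum_ma_m\ell_m\Big].
\end{equation}

By Lemma \ref{l:smallball}, there is a universal constant $0<c_1\le1$ such that $\Prob(\ell_m>l\,|\,\Fc_m)\le Ce^{-c_1lm/\beta}$ for all $l\ge0$. Put $\theta_m:=c_1a_m/(4\beta)$. We have
$$\Ebf\big(e^{\theta_m\ell_m}\,|\,\Fc_m\big)\le1+\theta_m\sum_{l\ge0}e^{\theta_m(l+1)}\Prob(\ell_m>l\,|\,\Fc_m).$$

\medskip\noindent
{\bf Case 1.} Assume $m\le\beta$. Then $\theta_m=c_1/(4\beta)$ and the last sum is at most $C\beta/m$. So the conditional expectation is at most $1+C/m$.

\medskip\noindent
{\bf Case 2.} Assume $s:=m/\beta>1$. By the last assertion of Proposition \ref{p:key}, the term $l=0$ is at most $Cs^{1/4}s^{-2}$. Since $a_m\le s$, the other terms add up to at most $Ce^{-c_1s/2}$. So the conditional expectation is at most $1+C\beta^{-1}s^{-3/2}$.

\medskip
Multiplying these bounds, we obtain
$$\Ebf\exp\Big(\sum_m\theta_m\ell_m\Big)\le(2\beta)^C.$$
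Together with (\ref{e:master}) and H\"older's inequality, this shows that for a suitable constant $C$ the variable
$$\Xi(z):=\frac1{\beta L}\Big(\frac{n\,\df_r(z)}{C\kappa(z)}-nr-\Theta\log(Kn)\Big)^+$$
satisfies $\Ebf(e^{\Xi(z)})\le(2\beta)^C$ at every point $z$ involved in (\ref{e:average}). We average in $z$ and use Jensen's inequality. Provided that $r$ is at most the radius of $\Delta$ in the local case, we get
$$n\,\df\le C\big[nr+\Theta\log(Kn)+\beta L\,\Xi\big]\qquad\text{with}\quad\Xi\ge0\quad\text{and}\quad\Ebf(e^\Xi)\le(2\beta)^C.$$

Take first $r=1/n$. Then $n\,\df\le C\beta\log(Kn)(1+\Theta+\Xi)$. The first inequality of the theorem follows from (\ref{e:long}) and Markov's inequality.

For the second inequality, note that $\Theta=0$ when $\max_i|x_i|\le2K$. Take $r=\delta/(2C)$, where $C\ge1$ is the constant of the last display. If $r<1/n$, then $\delta n$ is bounded and there is nothing to prove. Otherwise, the event considered implies $\Xi\ge c\delta n/(\beta\log(K/\delta))$, and we apply Markov's inequality again.
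\hfill$\square$

\medskip\noindent
{\bf End of the proof of Theorem \ref{t:rows}.}
Take $r=1/n$. Then $\varphi(l)\le2l\log(Kn)$ for all integers $0\le l\le n$. So for $|z_0|\le K$
\begin{equation}\label{e:rows}
n\,\df_r(z_0)\le C\log(Kn)\Big[\beta+Z+\Theta+\sum_m\ell_m\Big].
\end{equation}
By Lemma \ref{l:ratio}, we have $\psi(lm/2)\le C\beta/(lm)$. Since $\ell_m\le n$, it follows that $\Ebf(\ell_m)\le C\beta\log(2n)/m$. Summing over $m$ and using (\ref{e:long}) and (\ref{e:average}), we obtain the first assertion.

Let $s\ge1$. Outside an event of probability at most $2n\psi(s)$, we have $\ell_m\le\lceil2s/m\rceil$ for all $m$. Then $\sum_m\ell_m\le Cs\log(2n)+U$, where $U$ is the number of $m$ with $\ell_m>0$. The bound on $\Prob(\ell_m>0\,|\,\Fc_m)$ gives $\Ebf(e^U)\le(2n)^{C\beta}$. So outside a further event of probability at most $Ce^{-s}$, the bracket in (\ref{e:rows}) is at most $C(\beta+s)\log(2n)$.

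We apply this to the $O(K^2n^2)$ points of a square grid of mesh $1/(4n)$ which lie in $\D(0,K)$. Any disc $\Delta\subset\D(0,K)$ of radius at least $1/n$ is covered by $O(n^2\,{\rm area}(\Delta))$ discs of radius $1/n$ centered at these points. The second assertion follows.
\hfill$\square$

\medskip\noindent
{\bf End of the proof of Corollary \ref{c:circular}.}
By Corollary \ref{c:potential}, replacing $u$ with $u_A$ changes $\df$ by at most $Cn^{-1}\log(2n)$. This is harmless in Theorem \ref{t:rows}. It is also harmless in Theorem \ref{t:main}, whose bounds are trivial for $\delta=O(n^{-1}\log(2n))$ after a change of constants.

For the last assertion, take $K=\beta+2$. We may assume $1/n\le\delta\le10^{-4}$. Cover $\D(0,5/2)$ by $O(1/\delta)$ discs of radius $\sqrt\delta$, centered on a square grid and contained in $\D(0,3)$. Outside an event of the stated probability, we have $\dist_\Delta(\mu_X,\mu_0)\le\delta$ for each of these discs.

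Let $\Omega\subset\D(0,2)$ be convex. By convolution, we find smooth compactly supported functions $f_-\le\mathbf 1_\Omega\le f_+$, with values in $[0,1]$, such that $|\nabla^2f_\pm|\le C/\delta$ and $f_\pm=\mathbf 1_\Omega$ outside the $2\sqrt\delta$-neighbourhood of $\partial\Omega$. The length of $\partial\Omega$ is at most $4\pi$, so this neighbourhood meets $O(\delta^{-1/2})$ of our discs. Therefore
$$\Big|\int f_\pm\,d(\mu_X-\mu_0)\Big|\le\frac1{2\pi}\int|\nabla^2f_\pm|\,|u_X-u_0|\le C\sqrt\delta\qquad\text{and}\qquad\int(f_+-f_-)\,d\mu_0\le C\sqrt\delta.$$
Thus $|\mu_X(\Omega)-\mu_0(\Omega)|\le C\sqrt\delta$. The case $\Omega=\D(0,2)$ shows that $\mu_X$ has mass at most $C\sqrt\delta$ outside this disc. So the estimate extends to all convex sets.
\hfill$\square$

\medskip

We finish with the two examples announced in the Introduction. In both, (E) holds with $\beta=2$ and $n$ is large.

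\begin{example}\label{ex:sharp}
(i) Let $A$ have the entries $a:=n^4$ just above the diagonal and $0$ elsewhere. Let the $t_{ij}$ take the values $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$. The matrix $A-z$ has a minor of order $n-1$ equal to $a^{n-1}$. So (\ref{e:formula}) gives $e^{nu}\ge n^{-1/2}a^{n-1}$.

Expand $P(z)$ according to the set of $k$ rows taken from $n^{-1/2}M-z$. Only the sets containing the last row contribute, and the term with $k=1$ is $\pm n^{-1/2}a^{n-1}t_{n1}$. If $t_{n1}=0$ and $|z|\le1$, then
$$|P(z)|\le\sum_{k\ge2}\binom{n-1}{k-1}k!\,3^ka^{n-k}\le Cna^{n-2}.$$
Hence $\dist(\mu_X,\mu)\ge n^{-1}\log n$ with probability at least $1/2$.

(ii) Let $A=0$. Let the entries be independent unbiased signs, except that $t_{11}$ is multiplied by $e^{2n}$ on an independent event of probability $e^{-8n}$. On this event, the trace shows that $X$ has an eigenvalue of modulus at least $n^{-2}e^{2n}$. Since $\int\log|z-\lambda|\,\omega_\FS=\frac12\log(1+|\lambda|^2)$, we get $\int u_X\,\omega_\FS\ge2-o(1)$. Hadamard's inequality gives $u\le\frac12\log(2+|z|^2)$, so $\int u\,\omega_\FS\le\frac12(1+\log2)$. Hence $\Prob(\dist(\mu_X,\mu)\ge1)\ge e^{-8n}$.
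\end{example}

\small

\begin{thebibliography}{99}

\bibitem{Adamczak}
Adamczak R., On the Marchenko-Pastur and circular laws for some classes of random matrices with dependent entries. {\it Electron. J. Probab.} {\bf 16} (2011).

\bibitem{AEK}
Alt J., Erd\H os L., Kr\"uger T., Local inhomogeneous circular law. {\it Ann. Appl. Probab.} {\bf 28} (2018), 148-203.

\bibitem{AK}
Alt J., Kr\"uger T., Inhomogeneous circular law for correlated matrices. {\it J. Funct. Anal.} {\bf 281} (2021), 109120.

\bibitem{Bai}
Bai Z. D., Circular law. {\it Ann. Probab.} {\bf 25} (1997), 494-529.

\bibitem{Barvinok}
Barvinok A., Concentration of the mixed discriminant of well-conditioned matrices. {\it Linear Algebra Appl.} {\bf 493} (2016), 120-133.

\bibitem{BZ}
Ben Arous G., Zeitouni O., Large deviations from the circular law. {\it ESAIM Probab. Statist.} {\bf 2} (1998), 123-134.

\bibitem{BC}
Bordenave C., Chafa\"\i\ D., Around the circular law. {\it Probab. Surv.} {\bf 9} (2012), 1-89.

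\bibitem{BYY}
Bourgade P., Yau H.-T., Yin J., Local circular law for random matrices. {\it Probab. Theory Related Fields} {\bf 159} (2014), 545-595.

\bibitem{CCEJ}
Campbell A., Cipolloni G., Erd\H os L., Ji H. C., On the spectral edge of non-Hermitian random matrices. {\tt arXiv:2404.17512}

\bibitem{Dinh}
Dinh T.-C., Large deviation theorem for zeros of polynomials and Hermitian random matrices. {\tt arXiv:1611.04271}

\bibitem{DinhVu}
Dinh T.-C., Vu D.-V., Large deviation theorem for random covariance matrices. {\it Preprint}, arXiv, July 2017.

\bibitem{FMPW}
Fan Z., Ma R., Paquette E., Wang Z., Anisotropic local law for non-separable sample covariance matrices. {\tt arXiv:2602.17960}

\bibitem{FJ}
Frieze A., Jerrum M., An analysis of a Monte Carlo algorithm for estimating the permanent. {\it Combinatorica} {\bf 15} (1995), 67-83.

\bibitem{Girko}
Girko V. L., The circular law. {\it Teor. Veroyatnost. i Primenen.} {\bf 29} (1984), 669-679.

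\bibitem{GJ}
G\"otze F., Jalowy J., Rate of convergence to the circular law via smoothing inequalities for log-potentials. {\tt arXiv:1807.00489}

\bibitem{GNT}
G\"otze F., Naumov A., Tikhomirov A., Local laws for non-Hermitian random matrices and their products. {\it Random Matrices Theory Appl.} {\bf 9} (2020).

\bibitem{HanSong}
Han Y., Song Z., A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices. {\tt arXiv:2611.25547}

\bibitem{Letwin}
Letwin B., The KLS constant is $O(\log^{1/4}n)$. {\tt arXiv:2607.24164}

\bibitem{MM}
Ma R., Misiakiewicz T., The anisotropic local law for sample covariance matrices under quadratic-form concentration. {\tt arXiv:2609.09440}

\bibitem{RV}
Rudelson M., Vershynin R., Small ball probabilities for linear images of high-dimensional distributions. {\it Int. Math. Res. Not.} (2015), no. 19, 9594-9617.

\bibitem{SSS}
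Sah A., Sahasrabudhe J., Sawhney M., The sparse circular law, revisited. {\tt arXiv:2310.17600}

\bibitem{TaoVu}
Tao T., Vu V., Random matrices: universality of ESDs and the circular law. With an appendix by M. Krishnapur. {\it Ann. Probab.} {\bf 38} (2010), 2023-2065.

\bibitem{Yin}
Yin J., The local circular law III: general case. {\it Probab. Theory Related Fields} {\bf 160} (2014), 679-732.

\bibitem{Zhong}
Zhong P., Brown measure of the sum of an elliptic operator and a free random variable in a finite von Neumann algebra. {\tt arXiv:2108.09844}

\end{thebibliography}
\end{document}
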